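# On k-means at the elbow: near-tight bounds for clustering under weak separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Lloyd's algorithm assume that the centroids are far apart. We study the complexity of Euclidean $k$-means as this separation tends to zero. Call the *elbow width* of a dataset the least $w$ such that using $w$ fewer centers doubles the optimal cost. We show that one Lloyd update from any constant-factor seeding places all but $O(w/\epsilon)$ centroids accurately. A randomized repair of the others gives a $(1+\epsilon)$-approximation in time
$$(w/\epsilon)^{O(w/\epsilon^3)}\cdot k^{O(\min\{w,\,1/\epsilon\})}\cdot n^{1+o(1)}d .$$
This is an efficient polynomial-time approximation scheme (PTAS) for every fixed separation $f>0$, and it remains a PTAS down to $f=\sqrt{\log\log n/\log n}$. Under standard hypotheses, we prove that no PTAS exists for $f=o(1/\sqrt{\log n})$, that the exponent $w/\epsilon^3$ is optimal up to a logarithm, and that the degree of the polynomial cannot be independent of both $w$ and $\epsilon$.

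## 1 Introduction

The usual way to solve $k$-means is to choose seeds and then improve them with Lloyd's algorithm. Since the objective is APX-hard [5], explanations of this method's success assume that the data are clusterable.

Tang and Monteleoni [25] assume that the target centroids satisfy
$$\|\mu_r-\mu_s\|\ge f\sqrt{\phi}\,\big(n_r^{-1/2}+n_s^{-1/2}\big),$$
where $\phi$ is the cost of the target and $n_r,n_s$ are cluster sizes. For $f$ above a large constant, they show that Lloyd's algorithm turns a constant-factor seeding into an accurate clustering. They also relate their assumption to the weak-deletion stability of Awasthi, Blum and Sheffet [4], whose parameter $\delta$ corresponds to $f^2$.

Ben-David [7] objects that such assumptions yield efficient algorithms only at parameter values that real data are unlikely to meet. Indeed, constant $f$ means that merging any two clusters raises the cost of the *whole dataset* by a constant fraction. We therefore ask how the complexity of finding a near-optimal clustering grows as $f$ decreases.

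### 1.1 Our contributions

We work with the elbow width $w$. It is always at most $k$, and it is $O(1+1/f^2)$ under the assumption of [25].

- **An approximation scheme (Theorem 2).** For fixed $f$, its running time is a function of $\epsilon$ times a fixed polynomial. For fixed $\epsilon$, it is a function of $f$ times a fixed polynomial. To our knowledge, neither statement was known.
- **The two statements cannot be combined (Theorem 3).** The problem is W[1]-hard when both parameters vary. Under the Exponential Time Hypothesis (ETH), our degree $O(1/f^2)$ is optimal among degrees that do not depend on $\epsilon$.
- **The exponent is cubic in $1/\epsilon$ (Theorem 4).** Under Gap-ETH, a factor $2^{\Omega(1/(f^2\epsilon^3))}$ is necessary.

Together, these results locate the separation needed for a PTAS at $f=(\log n)^{-1/2+o(1)}$.

### 1.2 Related work

**Large separation.** The analyses of Lloyd-type methods in [23, 6, 25] need $f$ above a constant. Their approximation ratios tend to one only as $f\to\infty$.

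**Small separation.** The closest result is the PTAS of [4], which takes time $n^{O(1)}(k\log n)^{\mathrm{poly}(1/\epsilon,1/\delta)}$. Cohen-Addad and Schwiegelshohn [12] showed that local search is also a PTAS, and Goyal, Jaiswal and Kumar [16] improved the running time. In all three, the exponent of $k$ or $n$ grows at least as fast as $1/(\delta\epsilon)$, so polynomial time for general $k$ requires both parameters to be constant.

Instances with $\delta\approx1/\log n$ arise as a subproblem in recent approximation algorithms [10, 9, 2]. Those works also repair a constant-factor solution by sampling and guessing, but they aim at constant ratios.

**Few clusters.** Without assumptions, a $(1+\epsilon)$-approximation can be found in time $2^{\tilde O(k/\epsilon)}\mathrm{poly}(n,d)$ [15], improving on [20]. See [11] for conditional lower bounds. Our results replace $k$ by $w$, and show that doing so changes the dependence on $\epsilon$.

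**Techniques we borrow.** The observation that a stable instance has few costly clusters is from [4]. We use $D^2$-sampling [3], the sampling identity of [18], the simulation of uniform samples by $D^2$-samples and seeds [8], and color-coding [1].

## 2 Preliminaries

The dataset $X$ is a multiset of $n$ points in $\mathbb R^d$. For $A\subseteq X$, let $m(A)$ be its mean, $\phi(A,c)=\sum_{x\in A}\|x-c\|^2$, and $\phi(A)=\phi(A,m(A))$. Terms belonging to an empty set are zero. The cost of a set of centers $C$ is $\sum_x\mathrm{dist}(x,C)^2$.

Let $\mathrm{OPT}_j$ be the least cost of $j$ centers, with $\mathrm{OPT}_j=\infty$ for $j\le0$. We fix an optimal clustering $T_1,\dots,T_k$, with means $\mu_r$, sizes $n_r$ and cost $\phi_*=\mathrm{OPT}_k$. We assume $k\ge2$, $\phi_*>0$ and $\epsilon\le1/4$.

**Definition 1.** The *elbow width* of $(X,k)$ is the least $w\ge1$ with $\mathrm{OPT}_{k-w}\ge2\,\mathrm{OPT}_k$.

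**Definition 2** ([25])**.** In a $k$-clustering of cost $\phi$, two clusters $A,A'$ are *$f$-separated* if $\|m(A)-m(A')\|\ge f\sqrt\phi\,(|A|^{-1/2}+|A'|^{-1/2})$. The dataset is *$f$-separable* if it has a $k$-clustering in which all pairs are $f$-separated.

**Definition 3** ([20, 23])**.** The dataset is *$\delta$-irreducible* if $\mathrm{OPT}_{k-1}\ge(1+\delta)\mathrm{OPT}_k$.

Appendix A shows that $\delta$-irreducibility implies $(\sqrt\delta/2)$-separability, and that $f$-separability implies $w\le\lceil6/f^2\rceil$. Our algorithm needs only the weakest of these conditions. Our lower bounds hold under the strongest.

We use three standard facts:
$$\phi(A,c)=\phi(A)+|A|\,\|m(A)-c\|^2,\tag{1}$$
$$\|a+b\|^2\le(1+\epsilon)\|a\|^2+(2/\epsilon)\|b\|^2,\tag{2}$$
$$\mathbb E\big[\,|A|\,\|z-m(A)\|^2\big]=\phi(A)/\ell .\tag{3}$$
In (3), $z$ is the average of $\ell$ independent uniform draws from $A$. Facts (1) and (3) also hold for weighted sets. Running times count arithmetic operations.

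## 3 One Lloyd update places most centroids

Take any $g$-approximate seeding, where $g$ is an absolute constant (for example, [19]). Form its Voronoi cells $S_1,\dots,S_k$, splitting cells if necessary so that there are $k$ nonempty ones.

Lloyd's update gives the centers $\nu_j=m(S_j)$, which we call *seeds* from now on. Write $\nu(x)=\nu_j$ for $x\in S_j$, and let $\psi=\sum_j\phi(S_j)$. Then $\phi_*\le\psi\le g\phi_*$. In this section and the next, $w$ is any integer upper bound on the elbow width.

**Theorem 1.** *There are an integer $K=K(g)$ and a map $\sigma:[k]\to[k]$, with $\mu_{\sigma(j)}$ a nearest optimal centroid to $\nu_j$, such that:*

1. *Every $r$ has at most $Kw$ preimages.*
2. *All but at most $Kw/\epsilon$ indices $r$ are* settled*, meaning that $r$ has exactly one preimage $j$ and $|T_r\triangle S_j|\le\epsilon n_r$.*
3. *If $r=\sigma(j)$ is settled, then $n_r\|\mu_r-\nu_j\|^2\le8\epsilon\,(\phi(T_r)+\phi(S_j))$.*

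So a near-optimal solution can be reached by exchanging $O(w/\epsilon)$ seeds. Guessing which seeds to exchange would cost $k^{O(w/\epsilon)}$. They also cannot be found by $D^2$-sampling, because their cells may have zero cost. Our algorithm instead finds seeds that serve as well as the correct ones.

## 4 A randomized repair of the seeding

An unsettled cluster consists, roughly, of some whole low-cost cells and a remainder that sampling can reach. We summarize the remainder by one weighted point, called a *hub*. We then merge each hub with the seeds for which merging is cheapest. Random colors prevent two hubs from claiming the same seed.

Set
$$t=\lceil Kw/\epsilon\rceil,\qquad \eta=\frac{\epsilon^2}{t(1+\ln n)},\qquad \ell=\lceil\epsilon^{-2}\rceil .$$
A seed and its cell are *heavy* if $\phi(S_j)>\eta\psi$. There are fewer than $1/\eta$ heavy seeds. The distribution $\mathcal D$ picks $x\in X$ with probability $\|x-\nu(x)\|^2/\psi$, and then returns $x$ or $\nu(x)$ according to a fair coin.

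**Algorithm 1 (one trial).** All guesses are uniformly random. The trial is abandoned if a step is impossible.

1. Guess $q\in\{0,\dots,t\}$ and $h_1,\dots,h_q\in\{0,\dots,Kw\}$. Guess a set of $q-\sum_ih_i$ heavy seeds and delete them.
2. For each $i\in[q]$, let $z_i$ be the average of $\ell$ independent draws from $\mathcal D$. Guess a weight $\omega_i\in\{0\}\cup\{(1+\epsilon)^p:0\le p\le\lceil\log_{1+\epsilon}n\rceil\}$.
3. Independently give each remaining seed at most one color, where each color $i\in[q]$ has probability $\eta/t$.
4. For each $i$, find a set $B$ of $h_i$ seeds of color $i$ and a point $c$ that minimize, within a factor $1+\epsilon$,
$$G_i(B,c)=\omega_i\|z_i-c\|^2+\sum_{j\in B}|S_j|\,\|\nu_j-c\|^2 .$$
Replace the seeds in $B$ by the center $c$.

A completed trial removes $q$ seeds and adds $q$ centers, so it returns $k$ centers.

**Theorem 2.** *A trial returns cost $(1+O(\epsilon))\phi_*$ with probability at least $(t\log n)^{-O(t/\epsilon^2)}$. Consequently, given the seeding and $w$, a $(1+\epsilon)$-approximation can be found with probability $0.9$ in time*
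$$(w/\epsilon)^{O(w/\epsilon^3)}\cdot k^{O(\min\{w,1/\epsilon\})}\cdot n^{1+o(1)}d .$$

The analysis compares a trial with a reference partition. Let $I$ be the set of unsettled indices and $J=\sigma^{-1}(I)$. Each settled index has exactly one preimage, so $|J|=|I|\le t$. Let $J_H$ be the set of heavy seeds in $J$, and put $J_L=J\setminus J_H$. For $r\in I$, let $B_r=J_L\cap\sigma^{-1}(r)$.

**Lemma 1.** *$X$ can be partitioned into sets $A_r\subseteq T_r$ for $r\in I$ and sets $U_j$ for $j\notin J_H$, such that:*

*(a) $|U_j|\le(1+2\epsilon)|S_j|$, and $U_j=S_j$ for $j\in J_L$.*

*(b) Every $x\in A_r$ lies in a heavy cell or satisfies $\|x-\nu(x)\|^2>\eta\psi/|A_r|$.*

*(c) $\Phi+\Delta\le(1+O(\epsilon))\phi_*$, where*
$$\Phi=\sum_{r\in I}\phi(A_r)+\sum_{j\notin J_H}\phi(U_j,\nu_j),$$
$$\Delta=\sum_{r\in I}\Big(|A_r|\,\|m(A_r)-\mu_r\|^2+\sum_{j\in B_r}|S_j|\,\|\nu_j-\mu_r\|^2\Big).$$

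Number the optimal clusters so that $I=\{1,\dots,|I|\}$. Call a trial *good* if:

- **(G1)** $q=|I|$, $h_r=|B_r|$ for all $r\in I$, and the deleted set is $J_H$.
- **(G2)** $|A_r|\le\omega_r\le(1+\epsilon)|A_r|$ for all $r\in I$, and $\sum_r|A_r|\,\|z_r-m(A_r)\|^2\le8\epsilon^2\psi$.
- **(G3)** Every seed of $B_r$ has color $r$, and every colored seed $j$ has $\phi(U_j,\nu_j)\le\eta\psi$.

**Lemma 2.** *A trial is good with probability at least $(t\log n)^{-O(t/\epsilon^2)}$.*

**Lemma 3.** *A good trial returns cost at most $(1+O(\epsilon))\phi_*$.*

Theorem 2 has the following two consequences.

**Corollary 1.** *For $f\le1$, $f$-separable instances can be $(1+\epsilon)$-approximated in randomized time $2^{\tilde O(1/(f^2\epsilon^3))}\,k^{O(\min\{1/f^2,\,1/\epsilon\})}\,\mathrm{poly}(n,d)$. This is a PTAS whenever $f^2=\Omega(\log\log n/\log n)$.*

**Corollary 2.** *Let $s=O(\log n/\log\log n)$. Suppose a polynomial-time algorithm returns, for every Euclidean instance and every $k$, at most $k+s$ centers of cost at most $\alpha\,\mathrm{OPT}_k$. Then, for every fixed $\epsilon$, there is a randomized polynomial-time $(1+\epsilon)\alpha$-approximation with $k$ centers.*

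Corollary 2 needs no clusterability. Li and Svensson [21] proved a statement of this kind for metric $k$-median with constant $s$.

## 5 Limits of weak clusterability

We use two hypotheses, both stated for randomized algorithms.

- **ETH** [17]. For some $c_0>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{c_0N})$.
- **Gap-ETH** [14, 22]. For some $c_0,\gamma>0$, satisfiable formulas cannot be distinguished in time $O(2^{c_0N})$ from formulas in which every assignment violates at least $\gamma N$ clauses.

In Gap-ETH, standard linear-size reductions [24] let us assume that each clause has three distinct variables and that each variable occurs at most $D=O(1)$ times.

**Theorem 3.** *For each large integer $h$, there is $\epsilon=2^{-O(h)}$ such that $(1+\epsilon)$-approximating $\frac1{3h}$-irreducible instances requires time $(nd)^{\Omega(h)}$ under ETH. This problem is also W[1]-hard with parameter $h$. In particular, ETH excludes time $F(\delta,\epsilon)(nd)^{o(1/\delta)}$ on $\delta$-irreducible instances, for every function $F$.*

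**Theorem 4.** *Assume Gap-ETH. There is $c>0$ such that $\delta$-irreducible instances cannot be $(1+\epsilon)$-approximated in time $2^{c/(\delta\epsilon^3)}(nd)^{O(1)}$. This remains true if $\delta$ is fixed to any positive constant. It also remains true if, instead, $\epsilon$ is fixed to any sufficiently small constant.*

**Corollary 3.** *Assume Gap-ETH. If $f(n)^2=o(1/\log n)$, then $f(n)$-separable instances have no PTAS.*

The hard instances mirror Algorithm 1. Those of Theorem 3 make Step 4 hard for a single hub. Those of Theorem 4 have $\Theta(1/(\delta\epsilon))$ hubs, each encoding $\Theta(1/\epsilon^2)$ bits.

## 6 Discussion

One Lloyd update leaves work that is governed by the elbow width rather than by the number of clusters. The repair step is a complexity result, and we do not claim that it is practical as stated.

Two gaps remain. The PTAS threshold for $f^2$ is determined only up to a factor $\log\log n$. Also, as a function of $\epsilon$ alone, the best degree of the polynomial lies between $\Omega(\log(1/\epsilon))$ and $O(1/\epsilon)$.

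## 7 Appendix A: the elbow width and earlier assumptions

We recall two conditions from [4]. An instance is *$(1+\delta)$-weak-deletion stable* if reassigning any $T_r$ to any other centroid $\mu_s$ raises the cost by more than $\delta\phi_*$. It is *$\beta$-distributed* if $\|x-\mu_r\|^2\ge\beta\phi_*/n_r$ for all $r$ and all $x\notin T_r$.

**Proposition 1.** *Let $w$ be the elbow width.*

1. *If all but $b$ clusters of some $k$-clustering are pairwise $f$-separated, then $w\le b+\lceil6/f^2\rceil$.*
2. *A $\delta$-irreducible or $(1+\delta)$-weak-deletion stable instance is $(\sqrt\delta/2)$-separable.*
3. *A $\beta$-distributed instance has $w\le100/\beta+1$.*
4. *If $\mathrm{OPT}_{k-s}\ge(1+\gamma)\mathrm{OPT}_k$, then $w\le2s+\lceil12s/\gamma\rceil$.*

*Proof.* (1) Let the clustering have parts $A_r$ and cost $\phi\ge\phi_*$. The open balls of radius $f\sqrt{\phi/|A_r|}$ around the separated means are disjoint. Put $j=b+\lceil6/f^2\rceil$; we may assume $j<k$. Any set $C$ of $k-j$ centers misses at least $j-b$ of the balls, so
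$$\sum_r|A_r|\,\mathrm{dist}(m(A_r),C)^2\ge6\phi .$$
By Minkowski's inequality, $C$ has cost at least $(\sqrt6-1)^2\phi\ge2\phi_*$.

(2) By identity (1), reassigning $T_r$ to $\mu_s$ adds $n_r\|\mu_r-\mu_s\|^2$ to the cost. Under either hypothesis this is at least $\delta\phi_*$. Average the resulting bounds on $\|\mu_r-\mu_s\|$ for $(r,s)$ and $(s,r)$.

(3) All but $4/\beta$ clusters have cost below $\beta\phi_*/4$. Take two of them, with $n_r\le n_s$. Some $x\in T_s$ has $\|x-\mu_s\|\le\frac12\sqrt{\beta\phi_*/n_r}$, and hence $\|\mu_r-\mu_s\|\ge\frac12\sqrt{\beta\phi_*/n_r}$. Apply part 1 with $f=\sqrt\beta/4$.

(4) Merging $T_r$ and $T_{r'}$ adds $\|\mu_r-\mu_{r'}\|^2/(n_r^{-1}+n_{r'}^{-1})$ to the cost. Take a maximal family of disjoint pairs for which this quantity is below $\gamma\phi_*/s$. It has fewer than $s$ pairs, since merging $s$ of them would contradict the hypothesis. Any two clusters outside the family satisfy
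$$\|\mu_r-\mu_{r'}\|^2\ge\frac{\gamma\phi_*}{s}\Big(\frac1{n_r}+\frac1{n_{r'}}\Big).\tag{4}$$
Apply part 1 with $b\le2s$ and $f^2=\gamma/(2s)$. ☐

## 8 Appendix B: proofs of the upper bounds

*Proof of Theorem 1.* Put $\lambda=\phi_*/w$ and $R_r=\sqrt{\lambda/n_r}$. By (4) with $s=w$ and $\gamma=1$, all clusters other than at most $2w$ *exceptional* ones satisfy $\|\mu_r-\mu_{r'}\|^2\ge R_r^2+R_{r'}^2$ pairwise. So the closed balls of radius $R_r/2$ around the non-exceptional centroids are disjoint.

Let $n_{rj}=|T_r\cap S_j|$. Passing through the points of $T_r\cap S_j$ gives
$$\Gamma:=\sum_{r,j}n_{rj}\|\mu_r-\nu_j\|^2\le2(\phi_*+\psi)=O(w\lambda).$$

Call a non-exceptional $r$ *regular* if its ball contains exactly one seed $\nu_{j(r)}$, this seed is within $R_r/4$ of $\mu_r$, and the ball contains no other optimal centroid. We count the indices that fail.

- A cluster with no seed within $R_r/4$ contributes at least $\lambda/16$ to $\Gamma$, so there are $O(w)$ such clusters.
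- Hence $k-O(w)$ balls contain a seed. Since there are $k$ seeds, only $O(w)$ balls contain more than one.
- At most $2w$ balls contain an exceptional centroid.

Thus all but $O(w)$ indices are regular.

For regular $r$, we have $\|\mu_r-\nu_j\|>R_r/2$ when $j\ne j(r)$, and $\|\mu_{r'}-\nu_{j(r)}\|>R_r/4$ when $r'\ne r$. Since $1/n_r=R_r^2/\lambda$ and $j(\cdot)$ is injective,
$$\sum_{r\text{ regular}}\frac{|T_r\setminus S_{j(r)}|+|S_{j(r)}\setminus T_r|}{n_r}\le\frac{4\Gamma+16\Gamma}{\lambda}=O(w).\tag{5}$$

Let $\sigma$ send each seed to a nearest optimal centroid. Then $\sigma(j(r))=r$ for regular $r$, and only $O(w)$ seeds are not of the form $j(r)$. This proves part 1. It also shows that all but $O(w)$ regular indices have a unique preimage. By (5), only $O(w/\epsilon)$ of these have $|T_r\triangle S_{j(r)}|>\epsilon n_r$, which proves part 2.

For part 3, let $E\subseteq A$ be nonempty. Then $|E|(m(E)-m(A))=-\sum_{x\in A\setminus E}(x-m(A))$, so Cauchy–Schwarz gives
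$$\|m(E)-m(A)\|^2\le|A\setminus E|\,\phi(A)/|E|^2 .$$
Take $E=T_r\cap S_j$, which has size at least $n_r/2$. The choices $A=T_r$ and $A=S_j$ give the bounds $4\epsilon\phi(T_r)/n_r$ and $4\epsilon\phi(S_j)/n_r$. Part 3 follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ☐

*Proof of Lemma 1.* Put $U_j=S_j$ for $j\in J_L$, and let $T_r'$ be $T_r$ with these cells removed. If $r=\sigma(j)$ is settled, place $T'_r$ in $U_j$.

For $r\in I$, start with $A=T_r'$. While some $x\in A\cap S_j$ with $j\notin J$ has $\|x-\nu_j\|^2\le\eta\psi/|A|$, move $x$ from $A$ to $U_j$. Let $A_r$ be the final set.

The stopping rule gives (b). For $j\notin J$ and $r=\sigma(j)$, we have $U_j\subseteq S_j\cup T_r$ and $|S_j|\ge n_r/2$. Hence $|U_j|\le|S_j|+\epsilon n_r\le(1+2\epsilon)|S_j|$, which gives (a).

By (1), $\Phi+\Delta$ is the cost of assigning $A_r$ to $\mu_r$, each $S_j$ with $j\in J_L$ to $\mu_{\sigma(j)}$, and each $U_j$ with $j\notin J$ to $\nu_j$. Points of the sets $A_r$ pay their optimal cost. There are three other kinds of points.

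*Moved points.* The size of $A$ drops by one with each move. So these points pay at most $t\eta\psi\sum_{i\le n}1/i\le\epsilon^2\psi$ in total.

*Cells of $J_L$.* Let $C_*$ be the set of optimal centroids. By (1) and (2), such a cell pays
$$\phi(S_j)+|S_j|\,\mathrm{dist}(\nu_j,C_*)^2\le(1+\epsilon)\sum_{x\in S_j}\mathrm{dist}(x,C_*)^2+\frac3\epsilon\,\phi(S_j).$$
Since $\sum_{j\in J_L}\phi(S_j)\le t\eta\psi\le\epsilon^2\psi$, the total excess is $O(\epsilon\phi_*)$.

*Sets $T_r'$ with $r=\sigma(j)$ settled.* Here $|T_r\setminus T_r'|\le\epsilon n_r$, so
$$\Big\|\sum_{x\in T'_r}(x-\mu_r)\Big\|^2=\Big\|\sum_{x\in T_r\setminus T_r'}(x-\mu_r)\Big\|^2\le\epsilon n_r\phi(T_r).$$
Expanding the square gives
$$\phi(T_r',\nu_j)-\phi(T_r',\mu_r)\le2n_r\|\mu_r-\nu_j\|^2+\epsilon\phi(T_r).$$
By Theorem 1(3), these terms sum to $O(\epsilon\phi_*)$. This proves (c). ☐

*Proof of Lemma 2.* We have $|B_r|\le Kw$ and $|J_H|=|I|-\sum_r|B_r|$. So (G1) has probability at least $(t+1)^{-1}(Kw+1)^{-t}\eta^t$. Condition on this event. Steps 2 and 3 are then independent.

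The weights satisfy (G2) with probability at least $(O(\epsilon^{-1}\log n))^{-t}$.

For $x\in A_r$, put $\tilde x=x$ if $\|x-\nu(x)\|^2>\eta\psi/|A_r|$, and $\tilde x=\nu(x)$ otherwise. Let $\mathcal D_r$ be the law of $\tilde x$ for uniform $x\in A_r$. The distribution $\mathcal D$ gives mass at least $\eta/(2|A_r|)$ to each point of the first kind, and at least $\eta/2$ to each heavy seed. Lemma 1(b) therefore gives $\mathcal D\ge\frac\eta2\mathcal D_r$.

So we may regard each draw for $z_r$ as coming from $\mathcal D_r$ with probability $\eta/2$, independently. With probability at least $(\eta/2)^{t\ell}$, this happens for all draws of all $r$ with $A_r\ne\emptyset$. Condition on it. Since $\|\tilde x-x\|^2\le\eta\psi/|A_r|$, identity (3) gives
$$\mathbb E\sum_r|A_r|\,\|z_r-m(A_r)\|^2\le\sum_r\Big(\frac{2\phi(A_r)}{\ell}+2\eta\psi\Big)\le4\epsilon^2\psi .$$
By Markov's inequality, the second part of (G2) then holds with probability at least $1/2$.

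By Lemma 1(c), only $O(1/\eta)$ seeds have $\phi(U_j,\nu_j)>\eta\psi$, and none of them lies in $J_L$. Each seed is colored with probability at most $\eta$. So (G3) has probability at least $(\eta/t)^t(1-\eta)^{O(1/\eta)}$.

Multiplying these bounds and using $1/\epsilon\le t$ proves the lemma. ☐

*Proof of Lemma 3.* Let $(B_r',c_r)$ be the pair chosen in Step 4. By (G1) and (G3), the pair $(B_r,\mu_r)$ is feasible there. So (2) and (G2) give
$$\sum_rG_r(B'_r,c_r)\le(1+\epsilon)\sum_rG_r(B_r,\mu_r)\le(1+O(\epsilon))\Delta+O(\epsilon\psi).\tag{6}$$

Assign $A_r$ to $c_r$. Assign $U_j$ to $c_r$ if $j\in B_r'$, and to the surviving seed $\nu_j$ otherwise. By (1), (2) and (G2),
$$\phi(A_r,c_r)\le\phi(A_r)+(1+\epsilon)\,\omega_r\|z_r-c_r\|^2+\frac2\epsilon|A_r|\,\|z_r-m(A_r)\|^2 .$$
For $j\in B_r'$, inequality (2), Lemma 1(a) and (G3) give
$$\phi(U_j,c_r)\le(1+\epsilon)(1+2\epsilon)|S_j|\,\|\nu_j-c_r\|^2+\frac2\epsilon\eta\psi .$$
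There are at most $t$ such seeds. The total cost is therefore at most
$$\Phi+(1+O(\epsilon))\sum_rG_r(B'_r,c_r)+O(\epsilon\psi).$$
Now apply (6) and Lemma 1(c). ☐

*Proof of Theorem 2.* Lemmas 2 and 3 give the first claim.

Step 4 can be carried out in two ways, and we use the faster one.

- Enumerate the at most $k^{Kw}$ sets $B$, and take $c$ to be the weighted mean.
- Try as $c$ every average of $\lceil1/\epsilon\rceil$ members of $\{z_i,\nu_1,\dots,\nu_k\}$, with repetition. For each $c$, take the $h_i$ cheapest seeds of color $i$. Applying (1) and (3) to the optimal weighted set shows that one candidate is within a factor $1+\epsilon$.

Evaluating a trial takes time $O(ndk)$. We run $(t\log n)^{u}$ trials, with $u=O(w/\epsilon^3)$, and keep the best. If $\log n\le u^2$, then $(\log n)^u\le u^{2u}$. Otherwise $(\log n)^u\le(\log n)^{\sqrt{\log n}}=n^{o(1)}$. Rescaling $\epsilon$ by a constant completes the proof. ☐

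*Proof of Corollaries 1 and 2.* Corollary 1 follows from Theorem 2 and Proposition 1(1).

For Corollary 2, run the given algorithm with parameter $k-s$ if $k>s$. Also run the algorithm of Theorem 2 with $w=2s+\lceil12s/\epsilon\rceil$, and return the better answer. The first answer suffices if $\mathrm{OPT}_{k-s}<(1+\epsilon)\mathrm{OPT}_k$. Otherwise the second suffices, by Proposition 1(4). ☐

## 9 Appendix C: construction of the hard instances

Weights stand for multiplicities. A nearest-center assignment can keep coincident points together, so we only consider clusterings that do so.

### 9.1 Proof of Theorem 3

**The source problem.** We are given nonempty sets $D_1,\dots,D_h$ of *items*, where the items of $D_i$ have *type* $i$. For all $i\ne j$ we are also given a map $\pi_{ij}$ on $D_i$. We must choose $b_i\in D_i$ so that $\pi_{ij}(b_i)=\pi_{ji}(b_j)$ for all pairs.

To encode 3-SAT, split the $N$ clauses into $h$ groups. Let $D_i$ be the set of satisfying assignments of group $i$, and let $\pi_{ij}$ restrict an assignment to the variables shared with group $j$. Then $|D_i|\le8^{\lceil N/h\rceil}$, so ETH forces time $(\sum_i|D_i|)^{\Omega(h)}$.

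To encode the W[1]-hard problem Multicolored Clique, use one type for each pair of color classes, with the edges between them as items. The map $\pi_{ij}$ returns the endpoint in the shared class, or a constant if no class is shared.

**The construction.** Our aim is to force the optimum to merge a hub with exactly one item of each type. We do this through the weights. Put $\tau=2^{-5h}$ and
$$u_i=2^i-\frac{2^{h+1}-2}{h},\qquad a_i=1+\tau u_i,\qquad\lambda_i=1+\frac{\tau u_i}{2(2h-1-\tau u_i)} .$$
An item $b$ inherits the values $u_b,a_b,\lambda_b$ of its type.

The hub has weight $h$ and lies at the origin. Item $b$ has weight $a_b$ and lies at $(p_b,\zeta y_b)$, where $\zeta=\tau/(10h^2)$ and:

- The vectors $p_b$ are mutually orthogonal, with $\|p_b\|^2=\lambda_b/a_b$. Four private coordinates per item suffice to make them rational.
- For $b\in D_i$, the vector $y_b$ is the sum over $j\ne i$ of the basis vectors indexed by $(\{i,j\},\pi_{ij}(b))$.

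Multiplying all weights by $h/\tau$ makes them integers. Let $k$ be the number of locations minus $h$. Refining a partition never raises its cost, so we consider partitions into exactly $k$ groups.

**Cost in the $p$-coordinates.** A group with item set $B$ and total weight $M$ costs
$$\sum_{b\in B}\lambda_b-\frac1M\sum_{b\in B}a_b\lambda_b .$$
Suppose the hub's group has $h'$ items. At most $2h$ items lie in nontrivial groups, and all $a_b,\lambda_b$ equal $1\pm2^{-4h}$. So the total cost is
$$h-\frac{h'}{h+h'}\pm O(h2^{-4h}).$$
If $h'<h$, this is at least $h-\frac12+\frac1{5h}$.

Now let $h'=h$, so that all other groups are singletons, and put $U=\sum_{b\in B}u_b$. Then $U$ is an integer. It vanishes exactly when $B$ has one item of each type, because $h$ powers of two can sum to a number with $h$ binary ones only without carries.

We have $M=2h+\tau U$ and $\lambda_b(1-\frac{a_b}{2h})=\frac{2h-1}{2h}-\frac{\tau u_b}{4h}$. So the cost equals
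$$h-\frac12+\frac{\tau U\,\big(2\sum_Ba_b\lambda_b-2h-\tau U\big)}{4h(2h+\tau U)} .$$
Expanding in $\tau$ gives
$$2\sum_Ba_b\lambda_b-2h-\tau U=\tau U\Big(1+\frac1{2h-1}\Big)\pm O(h4^h\tau^2),$$
and the error is at most $\tau/2$ for large $h$. Hence the cost is exactly $h-\frac12$ when the hub takes one item of each type. Every other partition costs at least $h-\frac12+\tau^2/(24h^2)$.

**Cost in the $y$-coordinates.** This cost is always nonnegative. If the hub takes one item $b_i$ of each type, it equals
$$\zeta^2\Big(h(h-1)-\frac{(h-1)\sum_ia_i^2+\sum_{i\ne j}a_ia_j\mathbf 1[\pi_{ij}(b_i)=\pi_{ji}(b_j)]}{2h}\Big),$$
which is at most $\zeta^2h^2=\tau^2/(100h^2)$.

Let $Y\le h$ be the total cost given by these formulas when all indicators equal one. If the source instance has a solution, then $\mathrm{OPT}_k=Y$. Otherwise $\mathrm{OPT}_k\ge Y+\zeta^2/(2h)$. The choice $\epsilon=\zeta^2/(4h^2)=2^{-O(h)}$ separates the two cases. Both $n$ and $d$ are at most a function of $h$ times $\sum_i|D_i|$.

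**Irreducibility.** With $k-1$ centers, two items share a center. Their squared distance is at least $1.9$, so opening a new center on one of them saves at least $1/3$. Since $\mathrm{OPT}_k\le h$, the instance is $\frac1{3h}$-irreducible. ☐

### 9.2 Proofs of Theorem 4 and Corollary 3

Take a Gap-ETH formula with $N=ht$ clauses, where $h$ and $t$ exceed a large constant and $L=7h$ is a perfect square. Divisibility can be arranged by adding fewer than $h$ clauses on fresh variables, which at most halves $\gamma$.

**A covering problem.** Create one *element* for each clause. Order the occurrences of each variable $v$ cyclically, and create elements $(v,i,0)$ and $(v,i,1)$ for its $i$-th occurrence. There are $7N=tL$ elements in all.

A clause together with a satisfying assignment of its variables defines a *tile* of seven elements. The tile contains the clause element. For each occurrence $(v,i)$ in the clause that is given value $b$, it also contains $(v,i,b)$ and $(v,i+1,1-b)$. Tiles of distinct clauses that come from one assignment are disjoint. So a satisfying assignment of the formula gives $N$ tiles that partition the elements.

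Conversely, suppose that at most $N$ tiles leave $u$ elements uncovered. At most $u$ clauses have no tile, and hence at most $u$ have several. So at most $7u$ variables occur in such a clause or have an uncovered element.

For any other variable $v$, both $(v,i,0)$ and $(v,i,1)$ are covered, which forces occurrences $i-1$ and $i$ to agree. The resulting assignment violates at most $7Du$ clauses. In the unsatisfiable case we therefore have
$$u\ge\gamma'tL,\qquad\text{where }\gamma'=\gamma/(49D).\tag{7}$$

**Blocks.** A clause *owns* its clause element, and the clauses of occurrences $i-1$ and $i$ own $(v,i,b)$. Split the clauses uniformly at random into $t$ blocks of size $h$. Let $Z_i$ be the set of elements with an owner in block $i$. Then $|Z_i|\le13h$, and each element lies in one or two of these sets.

Put $Q=\sum_{i\ne i'}|Z_i\cap Z_{i'}|^2$. Only $O(N)$ pairs of elements share an owner. The owners of any other pair occupy the same two distinct blocks with probability $O(1/t^2)$. So $\mathbb EQ=O(N+h^2)$, and we resample until $Q=O(N+h^2)$.

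**The points.** An *anchor* $\alpha$ is a block $i$ together with an assignment of its variables that satisfies all its clauses. We may assume that every block has an anchor. The $h$ tiles of $\alpha$ form a set $M_\alpha\subseteq Z_i$ of size $L$.

Using orthonormal vectors indexed by blocks, elements and anchors, define
$$p_x=2\sum_{i:\,x\in Z_i}e_i+e_x,\qquad q_\alpha=2e_i+\frac1{\sqrt L}\sum_{x\in M_\alpha}e_x+e_\alpha .$$
Each $p_x$ has weight $1$, and each $q_\alpha$ has weight $W=26h\sqrt L$. Let $k$ be the number of anchors. Then $n,d\le2^{O(h)}N$.

Put $\rho_x=\|p_x\|^2-2-2/\sqrt L\le7$. For an anchor $\alpha$ of block $i$,
$$\|p_x-q_\alpha\|^2-\rho_x=\begin{cases}0,&x\in M_\alpha,\\ 2/\sqrt L,&x\in Z_i\setminus M_\alpha,\\ 8+2/\sqrt L,&x\notin Z_i.\end{cases}$$

Placing the centers on the anchors shows that $\mathrm{OPT}_k\le49N$. With $k-1$ centers, two anchors share a center. Their squared distance is at least $2$, so a new center saves at least $W/2$. The instance is therefore $\delta$-irreducible for
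$$\delta=\frac{W}{98N}=\Theta\Big(\frac{h^{3/2}}N\Big).\tag{8}$$

**Profit.** Define the *profit* of a cluster with center $c$ as
$$\sum_x(\rho_x-\|p_x-c\|^2)-W\sum_\alpha\|q_\alpha-c\|^2,$$
where the sums run over its elements and anchors. The cost of a solution is $\sum_x\rho_x$ minus its total profit.

Consider a cluster with one anchor $\alpha$, of block $i$, and with element set $A\subseteq Z_i$. Maximizing over $c$ gives profit
$$\frac{\|\sum_{x\in A}(p_x-q_\alpha)\|^2}{W+|A|}-\frac{2|A\setminus M_\alpha|}{\sqrt L},\tag{9}$$
where
$$\Big\|\sum_{x\in A}(p_x-q_\alpha)\Big\|^2=2|A|^2+|A|-\frac{2|A|\,|A\cap M_\alpha|}{\sqrt L}+4\sum_{i'\ne i}|A\cap Z_{i'}|^2.\tag{10}$$

Put $P=2tL^2/W=\Theta(N/\sqrt h)$.

**The satisfiable case.** There are $t$ anchors whose sets $M_\alpha$ partition the elements. Give each of them $A=M_\alpha$, and leave the other anchors as singletons. By (9) and (10), the total profit is at least $(1-O(h^{-1/2}))P$.

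**The unsatisfiable case.** The Gram matrix of the $p_x$ is nonnegative, with row sums at most $105h$. We use the inequality $(2y-a)_+\le y^2/a$, valid for $a>0$. For every $c$ it gives
$$\sum_x(\rho_x-\|p_x-c\|^2)_+\le\sum_x\frac{\langle p_x,c\rangle^2}{\|c\|^2+2}\le105h.\tag{11}$$

A cluster with $j\ge2$ anchors pays at least $(j-1)W$ in the coordinates $e_\alpha$. Let $E$ be the sum of $j-1$ over such clusters. There are at most $E$ of them, and at most $E$ clusters have no anchor. By (11), all these clusters together have profit at most $E(210h-W)\le0$.

Now take a cluster with positive profit and a single anchor $\alpha$, of block $i$. By (11), $\|c-q_\alpha\|^2\le105h/W\le1/4$. Every $x\notin Z_i$ then has
$$\|p_x-c\|\ge\sqrt{\rho_x+8}-\tfrac12>\sqrt{\rho_x},$$
so discarding such elements only raises the profit.

Let $A\subseteq Z_i$ be the remaining elements, and put $m_\alpha=|A\cap M_\alpha|$. We have $2|A|^2\le2m_\alpha^2+52h|A\setminus M_\alpha|$ and $52h/W=2/\sqrt L$. So (9) and (10) bound the profit by
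$$\frac1W\Big(2m_\alpha^2+|A|+4\sum_{i'\ne i}|A\cap Z_{i'}|^2\Big).$$
Set $m_\alpha=0$ for all other anchors. The sets $A$ are disjoint, so the total profit is at most $(2\sum_\alpha m_\alpha^2+7N+4Q)/W$.

Let $s$ be the sum of the $t$ largest values $m_\alpha$. Any $t$ anchors consist of at most $N$ tiles, so (7) gives $s\le(1-\gamma')tL$. In particular, every other $m_\alpha$ is at most $(1-\gamma')L$. Since $\sum_\alpha m_\alpha\le tL$,
$$\sum_\alpha m_\alpha^2\le Ls+(1-\gamma')L(tL-s)\le(1-\gamma'^2)\,tL^2 .$$
The total profit is therefore at most $\big(1-\gamma'^2+O(1/h+1/t)\big)P$.

**Choice of parameters.** For large $h$ and $t$, the optimal costs in the two cases differ by $\Omega(N/\sqrt h)$, and both are at most $49N$. So there is a constant $c_1>0$ such that a $(1+\epsilon)$-approximation distinguishes the cases whenever $\epsilon\le c_1/\sqrt h$.

- If $\delta$ is fixed, take the least admissible $h$ for which (8) is at least $\delta$, and put $\epsilon=c_1/\sqrt h$. Then $h=\Theta((\delta N)^{2/3})$.
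- If $\epsilon$ is fixed and small, take the largest admissible $h\le(c_1/\epsilon)^2$, and define $\delta$ by (8).

In both cases $1/(\delta\epsilon^3)=\Theta(N)$ and $nd=2^{o(N)}$. An algorithm with running time $2^{c/(\delta\epsilon^3)}(nd)^{O(1)}$ and small enough $c$ would thus contradict Gap-ETH. This proves Theorem 4. ☐

For Corollary 3, fix a small $\epsilon$, so that $h$ is constant and $\delta=\Theta(1/N)$. Suppose a PTAS runs in time $(nd)^a$ at this accuracy. Replicate all points equally until $n=\Theta(2^{\kappa N})$, where $\kappa>0$ is a constant with $(a+1)\kappa<c_0/2$. Replication changes neither $\delta$ nor the gap.

Now $f(n)^2=o(1/N)$, so for large $N$ the instance is $f(n)$-separable by Proposition 1(2). The PTAS would then decide the formula in time $O(2^{c_0N})$, a contradiction. ☐

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.

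[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654, 2026.

[3] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. In *SODA*, 2007.

[4] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *FOCS*, 2010.

[5] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean k-means. In *SoCG*, 2015.

[6] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*, 2012.

[7] S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.

[8] A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.*, 62(1), 2018.

[9] M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, and E. van Wijland. An improved greedy approximation for (metric) k-means. arXiv:2605.29165, 2026.

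[10] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A (2+ε)-approximation algorithm for metric k-median. In *STOC*, 2025.

[11] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

[12] V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. In *FOCS*, 2017.

[13] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[14] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[15] D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for k-means clustering based on weak coresets. In *SoCG*, 2007.

[16] D. Goyal, R. Jaiswal, and A. Kumar. Streaming PTAS for constrained k-means. arXiv:1909.07511, 2019.

[17] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

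[18] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[19] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 28(2–3), 2004.

[20] A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 57(2), 2010.

[21] S. Li and O. Svensson. Approximating k-median via pseudo-approximation. *SIAM J. Comput.*, 45(2), 2016.

[22] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[23] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *J. ACM*, 59(6), 2012.

[24] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

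[25] C. Tang and C. Monteleoni. On Lloyd's algorithm: new theoretical insights for clustering in practice. In *AISTATS*, 2016.
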